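# The Simes–Hotelling test keeps its level in finite samples, under every covariance matrix, when the subsets are not too small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frostig and Benjamini test the equality of two $p$-dimensional Gaussian mean vectors by applying Hotelling's test to $B$ random subsets of $m$ coordinates and combining the p-values with the Simes test. Its validity has rested on a limiting argument and on simulations. We prove that its type I error is at most $\alpha$, with no correction factor and no remainder term, for every common positive definite covariance matrix. The conditions are $\alpha\le1/2$ and $C_0\log^{10}(npB/\alpha)\le m\le\xi n$. Here $n$ is the total sample size, $\xi<1$, and $C_0$ depends only on $\xi$. For prescribed subsets of size at most $\xi n$, the same conclusion holds if every two of them share $C_0\log(nB/\alpha)$ coordinates. The constant $C_0$ is not evaluated.

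## 1 Introduction

Suppose that we observe independent samples of sizes $n_X$ and $n_Y$ from $N(\mu_X,\Sigma)$ and $N(\mu_Y,\Sigma)$, where $\Sigma$ is an unknown positive definite $p\times p$ matrix. We wish to test
$$H_0:\mu_X=\mu_Y\qquad\text{against}\qquad H_1:\mu_X\ne\mu_Y .$$
Put $n=n_X+n_Y$. When $p>n$, the pooled covariance estimate $\hat\Sigma$ is singular. One remedy is to reduce the dimension at random [10, 16]. Repeating the reduction uses more of the data, but it produces tests whose dependence is governed by $\Sigma$. Thulin [16] handles this dependence by permutation. Frostig and Benjamini [6] avoid the cost of permutation by joining two classical tests.

### 1.1 Hotelling $T^2$ test

For a set $S$ of $m\le n-2$ coordinates, let
$$T^2_S=\frac{n-m-1}{(n-2)m}\cdot\frac{n_Xn_Y}{n}\,(\bar X-\bar Y)_S'\,\hat\Sigma_{SS}^{-1}\,(\bar X-\bar Y)_S .$$
Under $H_0$ this has the $F_{m,n-1-m}$ law, so its p-value is uniform whatever $\Sigma$ is.

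### 1.2 Simes test

We write p-values as $q_1,\dots,q_B$, keeping $p$ for the dimension. The Simes statistic [15] is $\mathrm{Simes}(q)=\min_k Bq_{(k)}/k$. It is uniform for independent uniform p-values. Under unrestricted dependence, $P(\mathrm{Simes}(q)\le\alpha)$ can be as large as $\min\{1,\alpha\sum_{k\le B}1/k\}$ [7].

Section 2 states the main theorem. Section 3 relates it to the choice of $m$ and $B$, and Section 4 treats other ways of selecting the subsets. The proofs are in the supplementary material.

## 2 The test and its level

The procedure of [6] is as follows.

1. Draw $S_1,\dots,S_B$ independently and uniformly from the $m$-element subsets of $\{1,\dots,p\}$.
2. Compute the p-value $q_i$ of $T^2_{S_i}$ for each $i$.
3. Return $SH_{m,B}=\mathrm{Simes}(q)$, and reject when it is at most $\alpha$.

The Simes test is valid under total positivity [14], and more generally under positive regression dependence (PRDS) [1]. Neither property is available for Hotelling statistics with a general $\Sigma$. Frostig and Benjamini argue that the statistics have a positively correlated Gaussian limit. That argument treats $B$ as fixed, whereas their recommended $B=p\log p$ exceeds the sample size. For finite samples they rely on simulations.

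Recent work gives reason for caution. The related Benjamini–Hochberg procedure can exceed its nominal false discovery rate for two-sided Gaussian tests when some hypotheses are false [3, 9]. Under the global null, Wei [17] bounds the size of the Simes test by $e\alpha$ for arbitrarily correlated two-sided $z$-tests, and for $\chi^2$ tests with known covariance. Zhang [18] obtains the bound $\alpha$ for two-sided $z$-tests in several cases. These include small levels depending on the number of tests, three tests at level $0.05$, and sparse or block dependence. None of these results gives level $\alpha$ for $SH_{m,B}$.

**Theorem 2.1.** *For each $\xi\in(0,1)$ there is a constant $C_0$ with the following property. Let $0<\alpha\le1/2$, $B\ge1$, $m\le\min(p,\xi n)$ and $L=\log(npB/\alpha)$. Suppose that*
$$\text{(i)}\quad m\ge C_0L^{10}\qquad\text{or}\qquad\text{(ii)}\quad m^3\ge C_0\,p^2L .$$
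*Then under $H_0$, for every positive definite $\Sigma$,*
$$P(SH_{m,B}\le\alpha)\le\alpha .$$
*The probability is over the data and the subsets. The inequality is strict if $B\ge2$ and $p>m$.*

An approximation to the size cannot prove this by itself, because the size can be arbitrarily close to $\alpha$. This happens both when the statistics are nearly independent and when they are nearly identical. Every error must therefore be compared with the conservativeness that the dependence creates.

The proof is organized around $\kappa$, the sum of the squared canonical correlations between two sampled subsets. Exchanging one coordinate changes $\kappa$ by at most one, for any $\Sigma$. So $\kappa$ is concentrated, and only two cases occur.

* **$\kappa$ is large for almost all pairs.** We decrease one p-value by rotating the columns that define it. With overwhelming probability the other p-values decrease too. A Poincaré inequality shows that the resulting conservativeness outweighs the exceptions.
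* **$\kappa/m$ is small for almost all pairs.** Given the data, the p-values are independent with a nearly uniform law. The departure from uniformity is dominated by one quadratic form in the data, and this form lowers the size.

## 3 Considerations for choosing $m$ and $B$

The values recommended in [6] are $m=n/2$ and $B=p\log p$. For these, $L$ is at most a constant times $\log(p/\alpha)$, so condition (i) gives the following.

**Corollary 3.1.** *There is an absolute constant $C$ such that, for $\alpha\le1/2$, $p\ge n/2$ and $n\ge C\log^{10}(p/\alpha)$, the test with $m=\lfloor n/2\rfloor$ and $B=\lceil p\log p\rceil$ has level $\alpha$ for every positive definite $\Sigma$.*

The same holds for $m=\lfloor n/4\rfloor$, the other value studied in [6]. At a fixed level, $p$ and $B$ may be as large as $\exp(cn^{1/10})$. When $m$ and $p$ are both proportional to $n$, condition (ii) allows $B/\alpha$ to be as large as $e^{cn}$.

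## 4 Extensions

### 4.1 Prescribed subsets

Frostig and Benjamini suggest that overlap between subsets should produce the positive dependence that the Simes test needs. A logarithmic overlap is enough for validity, even when the subsets are not random.

**Theorem 4.1.** *Let $0<\alpha\le1/2$, and let $S_1,\dots,S_B$ be fixed subsets of a common size $m\le\xi n$. Suppose that $|S_i\cap S_j|\ge C_0\log(nB/\alpha)$ for all $i,j$, where $C_0=C_0(\xi)$. Then the Simes combination of their Hotelling p-values has level $\alpha$, for every $p$ and every positive definite $\Sigma$.*

When $C_0\log(nB/\alpha)\le m$, the overlap can be enforced by placing the same coordinates in every subset.

### 4.2 Random projections

Hotelling's test can also be applied to $m$ random linear combinations of the variables, as in [10].

**Theorem 4.2.** *Suppose that each of the $B$ tests uses $m$ independent, almost surely linearly independent random vectors in $\mathbb R^p$. Suppose that these $m$-tuples are identically distributed, independent of each other, and independent of the data. Under the conditions of Theorem 2.1, the Simes combination has level $\alpha$.*

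## Conclusions

For Gaussian samples with a common covariance matrix, the Simes–Hotelling test needs neither permutations nor a correction for dependence once the conditions of Theorem 2.1 hold. These conditions do not involve $\Sigma$.

The constant $C_0$ produced by the proof is large, so the theorem does not certify the sample sizes simulated in [6]. We do not claim that the exponent 10 is optimal. The results do not cover unequal covariances or small $m$. In particular, they do not settle the Simes inequality for two-sided $z$-tests.

# Supplementary Materials

## S1 Notation and preliminary lemmas

The case $B=1$ is trivial, so let $B\ge2$. Throughout,
$$\Lambda\ge nB/\alpha,\qquad L=\log\Lambda,\qquad \ell=400L,\qquad C_0L\le m\le\xi n,\qquad \alpha\le1/2 .$$
Constants $c,C,C_1$ depend only on $\xi$, and $C_0$ is chosen last. In particular, $n$ and $\Lambda$ exceed any such constant.

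**Geometric form.** Put $d=n-1$ and $\nu=d-m\ge cn$. Transform the observations orthogonally and drop the grand mean. Under $H_0$ the data become $G\Sigma^{1/2}$, where $G$ is a standard Gaussian $d\times p$ matrix whose first row corresponds to $\bar X-\bar Y$. Let $u$ be the first coordinate vector of $\mathbb R^d$, let $Z=G'u$, and let $G_-$ consist of the other rows.

Test $i$ corresponds to the $m$-dimensional space $V_i=\Sigma^{1/2}\mathbb R^{S_i}$. Let $P_i$ and $\Pi_i$ be the orthogonal projections onto $V_i$ and $GV_i$. Let $\theta_i$ be the angle between $u$ and $GV_i$. Then $T^2_{S_i}$ is proportional to $\cot^2\theta_i$, and
$$q_i=F(\theta_i),\qquad F'(\theta)=f(\theta)\propto\sin^{\nu-1}\theta\,\cos^{m-1}\theta .$$
From now on the $V_i$ may be any $m$-dimensional subspaces. Put $y_i=\log q_i$, $\lambda=f/F$, and
$$\kappa_{ij}=\operatorname{tr}(P_iP_j),\qquad \delta_{ij}=m-\kappa_{ij}=\tfrac12\|P_i-P_j\|_F^2 .$$
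Define $a_i\in V_i$ by $Ga_i=\Pi_iu$, and set
$$e_i=u-Ga_i,\qquad \hat e_i=e_i/\sin\theta_i,\qquad v_i=Ga_i/\cos\theta_i .$$
Let $s_i$ be the least singular value of $G$ on $V_i$. Then $s_i^{-2}$ is at most a sum of $m$ inverse $\chi^2_{\nu+1}$ variables, so $Es_i^{-12}\le C$.

By rotation invariance, we may equivalently take $u$ to be uniform on the sphere and independent of $G$. In particular, each $\theta_j$ is independent of $G'G$.

**The size.** Let $t_k=\alpha k/B$. Let $R$ be the largest $k$ with $q_{(k)}\le t_k$, or $0$ if there is none. Call $i$ *rejected* if $q_i\le t_R$. Let $R_i$ be the value of $R$ after $q_i$ is replaced by $0$, and put $\tau_i=t_{R_i}$. Index $i$ is rejected exactly when $q_i\le\tau_i$, and in that case $R_i=R$. This gives the standard identity [1, 14]
$$\text{size}:=P(R\ge1)=\frac\alpha B\sum_{i}E\,\frac{1\{q_i\le\tau_i\}}{\tau_i}.\tag{S1}$$

**Tools.** Besides standard $\chi^2$ tail bounds, we use the following.

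* **(T1)** [11] If changing one of $N$ independent inputs changes $h$ by at most $b$, then $P(h-Eh\ge x)\le e^{-2x^2/(Nb^2)}$.
* **(T2)** [4] If $x_1,\dots,x_8$ are independent and the event $E_b$ does not depend on $x_b$, then $P(\bigcap_b E_b)\le\prod_b P(E_b)^{1/7}$.
* **(T3)** [13] For a weakly differentiable function of a standard Gaussian vector, $E|h-Eh|\le\sqrt{\pi/2}\,E|\nabla h|$.
* **(T4)** [8] The degree $r$ Hermite component $h_r$ of $h$ satisfies $\|h_r\|_s\le(s-1)^{r/2}\|h_r\|_2$ for $s\ge2$, and $\|h_r\|_2\le(s-1)^{-r/2}\|h\|_s$ for $1<s\le2$.
* **(T5)** [12] A 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-cx^2}$ under the standard Gaussian law. The bound is $2e^{-cNx^2}$ on the sphere $S^{N-1}$. It is also $2e^{-cNx^2}$ on a connected component of $O(N)$ or of $O(N)^2$, with the Frobenius metric and $N\ge3$.

Let
$$W=\frac{d\cos^2\theta_1-m}{\sqrt{2m(d-1)/d}},\qquad \mu(t)=E(W\mid q_1\le t).$$

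**Lemma S1.**

(a) *Always $\lambda(\theta)\le\nu/\theta$. If $F(\theta)\le3/4$, then $\lambda(\theta)\ge1/5$. If $1/\Lambda\le F(\theta)\le3/4$, then $m/2\le d\cos^2\theta\le2m$ and $\sin\theta\ge c$, so that $\lambda(\theta)\le Cn$.*

(b) *$\mu$ is decreasing, and $c\le\mu(t)\le C\sqrt L$ on $[1/\Lambda,1/2]$. Moreover $\mu(t_1)-\mu(t_2)\ge c/\sqrt L$.*

(c) *$P(q_i\le t,\ q_j\le t)\ge t^2$. Also $\operatorname{tr}(\Pi_i^\perp\Pi_j^\perp)\ge\nu^2/(2d)$ except with probability $e^{-cn}$.*

*Proof.* (a) For $s<\theta$ we have $f(s)\ge(s/\theta)^{\nu-1}f(\theta)$, which gives the first bound. Since $f$ is unimodal, $\min(F,1-F)\le\pi f/2$, which gives the second. The last assertions follow from $\cos^2\theta_1\sim\mathrm{Beta}(m/2,\nu/2)$ and the resulting bound
$$P(|W|>x)\le C\exp\{-c\min(x^2,x\sqrt m)\}.$$

(b) The variable $W$ is log-concave with mean zero and variance in $[c,1]$. Its density is therefore bounded by $C$, and $\mu(1/2)=E|W-\operatorname{med}W|\ge c$. The tail bound gives $\mu(t)\le C\sqrt L$.

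Let $w\in[-C,C\sqrt L]$ be the upper $t_1$-quantile of $W$. Then
$$\mu(t_1)-\mu(t_2)\ge\tfrac12E(W-w\mid W\ge w).$$
Differentiating the Beta density shows that the log-density of $W$ has slope $O(\sqrt L)$ on $[w,w+2]$. Hence $W\ge w+L^{-1/2}$ has conditional probability at least $c$, given $W\ge w$.

(c) Choose orthonormal bases $(b_k)$ of $V_i$ and $(b_k')$ of $V_j$ with $\langle b_k,b_l'\rangle=\rho_k1\{k=l\}$ and $\rho_k\ge0$. We call these *canonical bases*. Note that $\sum_k\rho_k^2=\kappa_{ij}$. In law,
$$Gb_k=\sqrt{\rho_k}\,g_k+\sqrt{1-\rho_k}\,g_k',\qquad Gb_k'=\sqrt{\rho_k}\,g_k+\sqrt{1-\rho_k}\,g_k'',$$
with independent standard Gaussian vectors. Given $(g_k)$, the two spaces $GV_i$ and $GV_j$ are independent and identically distributed. Jensen's inequality gives the first claim, and also
$$E\operatorname{tr}(\Pi_i^\perp\Pi_j^\perp)\ge\|E\Pi_i^\perp\|_F^2=\nu^2/d .$$
The $m$ pairs $(Gb_k,Gb_k')$ are independent, and changing one of them changes the trace by at most 2. Apply (T1). ∎

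## S2 Strongly related subspaces

In this section the $V_i$ are fixed. We vary one p-value along a path on which everything independent of it is frozen, an idea also used in conditional calibration [5].

Write $v_i=\cos\theta_i\,u+\sin\theta_i\,w_i$ with $w_i\perp u$. Let $O_\theta$ be the rotation by $\theta$ in the plane $(u,w_i)$, from $u$ towards $w_i$, and put $G^\circ=O_{-\theta_i}GP_i$. Then
$$G=O_{\theta_i}G^\circ+GP_i^\perp .$$

**Lemma S2.** *The angle $\theta_i$ is independent of $(w_i,G^\circ,GP_i^\perp)$. If this triple is held fixed, then*
$$\frac{d\theta_j}{d\theta_i}=\frac{\langle\hat e_i,\hat e_j\rangle\,\langle P_iZ,a_j\rangle}{\cos\theta_i\cos\theta_j}.\tag{S2}$$

*Proof.* The matrix $GP_i^\perp$ is independent of $GP_i$. Given its Gram matrix, the restriction of $G$ to $V_i$ is determined by a uniform orthonormal $m$-frame, which also determines $\theta_i$.

The group $O(u^\perp)\times O(m)$ preserves $\theta_i$ and the law of the frame. It acts transitively on the pairs consisting of $w_i$ and the frame rotated by $O_{-\theta_i}$. Given $\theta_i$, this pair therefore has the unique invariant law, which does not depend on $\theta_i$.

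Along the path, $\dot G=-\hat e_i(P_iZ)'/\cos\theta_i$. Since $\sin^2\theta_j=\min_{a\in V_j}|u-Ga|^2$, its gradient in $G$ is $-2e_ja_j'$. Hence
$$\nabla\theta_j=-\hat e_ja_j'/\cos\theta_j,\qquad|\nabla\theta_j|\le1/s_j,\tag{S3}$$
and (S2) follows. ∎

Let $\sigma_{ij}=dy_j/dy_i=\{\lambda(\theta_j)/\lambda(\theta_i)\}\,d\theta_j/d\theta_i$ along this path. Write $\sigma_{ij}^\pm$ for its positive and negative parts.

**Lemma S3.** *There is a constant $C_1$ such that the following hold conditionally on $\theta_j=\theta$, whenever $2/\Lambda\le F(\theta)\le1/2$.*

(a) *If $\kappa_{ij}\ge C_1\ell$, then $P(\sigma_{ij}<c/n^2)\le Ce^{-\ell}$.*

(b) *$E\big[\sigma_{ij}^-1\{q_i\le1/2\}\big]\le Cn^{7/2}\,\delta_{ij}\big(e^{-\ell/2}+1\{\kappa_{ij}<C_1\ell\}\big)$.*

(c) *If $\delta_{ij}>0$, then $P(|y_i-y_j|\le\Lambda^{-20}\delta_{ij})\le Cn\Lambda^{-10}$.*

*Proof.* (a) We bound the two inner products in (S2). Note that $m\ge C_1\ell$.

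For the first, regard $G$ as fixed and $u$ as uniform. Given $\theta_j$, the vectors $v_j$ and $\hat e_j$ are independent and uniform on the unit spheres of $GV_j$ and of its orthogonal complement. We have
$$\langle e_i,\hat e_j\rangle=\sin\theta\ \hat e_j'\Pi_i^\perp\hat e_j+\cos\theta\ \hat e_j'\Pi_i^\perp v_j .$$
The quadratic form has mean $\operatorname{tr}(\Pi_i^\perp\Pi_j^\perp)/\nu$, and the bilinear form has mean zero. The trace is a function of $G'G$, so it is independent of $\theta_j$. By Lemma S1(a,c) and (T5), $\langle e_i,\hat e_j\rangle\ge c$ except with probability $Ce^{-\ell}$. This implies both $\langle\hat e_i,\hat e_j\rangle\ge c$ and $\theta_i\ge c$.

For the second, return to fixed $u$. Put $A=|P_jZ|$ and $z=P_jZ/A$. Let $\zeta\in V_j\cap z^\perp$ minimize $|G_-(z+\zeta)|^2$, and let $r$ be the minimum. Direct minimization gives
$$\cos^2\theta_j=\frac{A^2}{A^2+r},\qquad a_j=\frac{\cos^2\theta_j}{A}\,(z+\zeta).$$
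By normal regression theory, $A^2\sim\chi^2_m$, $r\sim\chi^2_\nu$, $(z,\zeta)$ and $P_j^\perp Z$ are mutually independent. The vector $z$ is uniform on the unit sphere of $V_j$. Given $z$, for any fixed $b\in V_j\cap z^\perp$, the variable $\langle b,\zeta\rangle$ is distributed as $|b|\,N(0,1)/\chi_{\nu+1}$.

Conditioning on $\theta_j=\theta$ affects only $(A,r)$, and gives $A^2\sim\cos^2\theta\cdot\chi^2_d$. Put $\eta=|P_iz|^2$, whose mean is $\kappa_{ij}/m$. For $C_1$ large, the following all hold except with probability $Ce^{-\ell}$:
$$m/4\le A^2\le4m,\qquad m\eta\ge\kappa_{ij}/4,\qquad|\langle P_j^\perp Z,P_iz\rangle|\le C\sqrt{\eta\ell},$$
$$|P_jP_iZ|\le A\sqrt\eta+\sqrt{\kappa_{ij}}+C\sqrt\ell\le C\sqrt{m\eta},\qquad|\langle P_iZ,\zeta\rangle|\le C\sqrt{\ell/\nu}\,|P_jP_iZ|\le C\sqrt{\eta\ell}.$$
On this event $\langle P_iZ,z+\zeta\rangle\ge A\eta-C\sqrt{\eta\ell}\ge A\eta/2$. Hence $\langle P_iZ,a_j\rangle\ge\eta\cos^2\theta/2$.

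It follows that $d\theta_j/d\theta_i\ge c\,\eta\cos\theta\ge c/n$. Lemma S1(a) now gives $\sigma_{ij}\ge c/n^2$.

(b) Let $\chi$ be the operator norm of $G$ on $V_i+V_j$, divided by $s_j$. It is independent of $\theta_j$, and $E\chi^6\le Cn^3$. By (S2), $|d\theta_j/d\theta_i|\le\chi$. So $|\sigma_{ij}|\le Cn\chi$ when $q_i\le1/2$.

We also have
$$|e_i-e_j|\le\|\Pi_i-\Pi_j\|\le\chi\sqrt{\delta_{ij}},\qquad|\langle P_iZ,a_j\rangle-\cos^2\theta|=|\langle Z,P_i^\perp a_j\rangle|\le\chi\sqrt{\delta_{ij}}\cos\theta .$$
Thus $\sigma_{ij}<0$ forces $\chi\sqrt{\delta_{ij}}\ge\min(\sin\theta,\cos\theta)\ge c/\sqrt n$. Consequently
$$\sigma_{ij}^-1\{q_i\le1/2\}\le Cn^2\chi^3\delta_{ij}\,1\{\sigma_{ij}<0\}.$$
Apply the Cauchy–Schwarz inequality and (a).

(c) Since $\operatorname{tr}(P_j^\perp P_i)=\delta_{ij}$, there is a unit vector $b\perp V_j$ with $|P_ib|^2\ge\delta_{ij}/m$. The variable $\langle b,Z\rangle$ is standard normal. It is independent of $G_-$ and of the remaining components of $Z$, which together determine $\theta_j$.

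Now $\cot^2\theta_i=Z'(P_iG_-'G_-P_i)^+Z$ is a quadratic polynomial in $\langle b,Z\rangle$. Its leading coefficient is at least $\delta_{ij}/(m\|G_-P_i\|^2)$. By Lemma S1(a), the event in (c) confines $\cot^2\theta_i$ to an interval of length $C\Lambda^{-20}\delta_{ij}$.

A quadratic with leading coefficient $x>0$ lies in an interval of length $l$ on a set of Lebesgue measure at most $2\sqrt{l/x}$. So the probability is at most
$$C\Lambda^{-10}\sqrt m\;E(\|GP_i\|\mid\theta_j)\le Cn\Lambda^{-10}.\qquad∎$$

**Proposition S4.** *For any fixed $m$-dimensional subspaces,*
$$\alpha-\text{size}\ \ge\ \Lambda^{-30}\delta_{12}\,1\Big\{\min_{i,j}\kappa_{ij}\ge C_1\ell\Big\}-\Lambda^4\sum_{i\ne j}\delta_{ij}\big(e^{-\ell/2}+1\{\kappa_{ij}<C_1\ell\}\big).$$

*Proof.* **Step 1: an identity.** The function $H_i(y)=\min(q_i/\tau_i,1)$ is nondecreasing in every coordinate. We smooth it by putting
$$h_i(y)=E_UH_i(y+\varepsilon U).$$
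Here the $U_j$ are independent with a smooth density $\psi$ supported in $(0,1)$, and $\varepsilon<1/10$. Write $\tilde q_j=q_je^{\varepsilon U_j}$, and define
$$\omega_{jk}=\varepsilon^{-1}\psi\{(\log t_k-y_j)/\varepsilon\},\qquad\omega_j=\sum_k\omega_{jk}.$$
Then $E\omega_j\le B$, and $\omega_j$ vanishes unless $2/\Lambda\le q_j\le1/2$.

For $j\ne i$, let $J_{ijk}\ge0$ be the jump of $H_i$ as its $j$th p-value passes $t_k$, the other p-values being held at $\tilde q$. Then
$$\partial_jh_i=\sum_k\omega_{jk}\,E_UJ_{ijk},\qquad0\le q_i^{-1}\partial_jh_i\le\frac2{t_1}\,\omega_j1\{q_i\le\alpha\}.\tag{S4}$$

Along the path of Lemma S2, $h_i$ goes from 0 to 1. Almost every path is smooth, because the degenerate matrices have codimension at least two. Moreover, $q_i$ is uniform given the path. Therefore
$$1=E[q_i^{-1}\partial_ih_i]+\sum_{j\ne i}E[q_i^{-1}\sigma_{ij}\,\partial_jh_i].$$
The terms are integrable by (S4) and the bound $|\sigma_{ij}|\le Cn\chi$. As $\varepsilon\to0$, the first term tends to $E[1\{q_i\le\tau_i\}/\tau_i]$. By (S1),
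$$\alpha-\text{size}=\lim_{\varepsilon\to0}\ \frac\alpha B\sum_{i\ne j}E[q_i^{-1}\sigma_{ij}\,\partial_jh_i].\tag{S5}$$

**Step 2: the negative parts.** Condition on $\theta_j$, and use (S4) and Lemma S3(b). The contribution of $\sigma_{ij}^-$ to (S5) is at most
$$CBn^{7/2}\delta_{ij}\big(e^{-\ell/2}+1\{\kappa_{ij}<C_1\ell\}\big)$$
in absolute value, and $CBn^{7/2}\le\Lambda^4$. It remains to bound the positive parts from below when $\delta_{12}>0$ and all $\kappa_{ij}\ge C_1\ell$.

**Step 3: a boundary of substantial size.** Let $\mathcal A$ be the event that both 1 and 2 are rejected. By Lemma S1(c), $P(\mathcal A)\ge t_1^2$, and clearly $P(\mathcal A)\le\alpha\le1/2$.

Put $g(y)=E_U1_{\mathcal A}(y+\varepsilon U)$. Then
$$-\partial_jg=\sum_k\omega_{jk}\,E_UI_{jk}\in[0,\omega_j],$$
where $I_{jk}$ indicates that $\mathcal A$ ceases to hold as the $j$th p-value passes $t_k$.

As $\varepsilon\to0$, $E|g-Eg|\to2P(\mathcal A)P(\mathcal A^c)\ge t_1^2\ge n^2\Lambda^{-2}$. For small $\varepsilon$, (T3) therefore gives
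$$\sum_jE\big[|\partial_jg|\,|\nabla y_j|\big]\ge\Lambda^{-2}.$$
By (S3) and Lemma S1(a), $\sum_jE[\omega_j|\nabla y_j|^2]\le CB^2n^2\le C\Lambda^2$. The Cauchy–Schwarz inequality yields
$$\sum_jE|\partial_jg|\ge c\Lambda^{-6}.\tag{S6}$$

**Step 4: the positive parts.** By the triangle inequality, each $j$ has a partner $i=i(j)\in\{1,2\}$ with $\delta_{ij}\ge\delta_{12}/4$. In particular $i\ne j$.

Suppose that $I_{jk}=1$. When the $j$th p-value equals $t_k$, we must have $R=k$, since otherwise passing $t_k$ would change no rejection. Both $i$ and $j$ are then rejected, so $k\ge2$, $\tilde q_i\le t_k$ and $\tau_i=t_k$. Exactly $k$ p-values are at most $t_k$, so after the passage $\tau_i\le t_{k-1}$. Thus
$$J_{ijk}\ge\min(\tilde q_i/t_{k-1},1)-\tilde q_i/t_k\ge q_i\min\{1/B,\ \log(t_k/\tilde q_i)\}.$$
When $\omega_{jk}>0$, we have $\log(t_k/\tilde q_i)\ge|y_i-y_j|-2\varepsilon$.

Let $\mathcal G_j$ be the event that $\sigma_{ij}\ge c/n^2$ and $|y_i-y_j|>\Lambda^{-20}\delta_{ij}$. For small $\varepsilon$, on $\mathcal G_j$,
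$$q_i^{-1}\sigma_{ij}\,\partial_jh_i\ge c\Lambda^{-22}\delta_{12}\,|\partial_jg| .$$
By Lemma S3(a,c),
$$\sum_jE[\omega_j1_{\mathcal G_j^c}]\le CB^2(e^{-\ell}+n\Lambda^{-10})\le C\Lambda^{-8}.$$
With (S6), this gives $\sum_jE[|\partial_jg|1_{\mathcal G_j}]\ge\Lambda^{-7}$. Since $\alpha/B\ge n/\Lambda$, the positive parts contribute at least $\Lambda^{-30}\delta_{12}$ to (S5). ∎

**Proof of Theorem 4.1.** Take $\Lambda=nB/\alpha$. We have $\kappa_{ij}\ge\dim(V_i\cap V_j)\ge|S_i\cap S_j|\ge C_1\ell$. Relabel so that $\delta_{12}$ is the largest of the $\delta_{ij}$. Proposition S4 gives
$$\alpha-\text{size}\ge(\Lambda^{-30}-\Lambda^{6}\Lambda^{-200})\,\delta_{12}\ge0 .\qquad∎$$

## S3 Random subspaces

From now on $\Lambda=npB/\alpha$, and the $V_i$ are independent and identically distributed. We use only the following property.

> Each $V_i$ is a function of $m$ independent inputs, and after one input is changed the old and new subspaces share at least $m-1$ dimensions.

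This is clear in Theorem 4.2. For uniform subsets, use Floyd's algorithm [2]. Start from the empty set. For $j=p-m+1,\dots,p$, draw $x_j$ uniformly from $\{1,\dots,j\}$; add $x_j$ if it is absent, and add $j$ otherwise. The result is a uniform $m$-subset. If two current sets differ by at most one exchange, then so do their successors under the same $x_j$. The property follows.

Put
$$\kappa=\kappa_{12},\qquad\bar\kappa=E\kappa,\qquad\bar\rho=\bar\kappa/m,\qquad K=\sqrt{m\ell}.$$
The variable $\kappa$ depends on $2m$ independent inputs, each of which changes it by at most 1. By (T1) and the Cauchy–Schwarz inequality,
$$P\{\pm(\kappa-\bar\kappa)\ge x\}\le e^{-x^2/m},\qquad\bar\kappa=\|EP_1\|_F^2\ge m^2/p.\tag{S7}$$

### S3.1 Large average correlation

**Proposition S5.** *If $\bar\kappa\ge2K$, then $\alpha-\text{size}\ge\frac12\Lambda^{-30}\bar\delta$, where $\bar\delta=E\delta_{12}$.*

*Proof.* For $C_0$ large, $C_1\ell\le K\le m/4$. Let $\pi=P(\kappa<K)$. By (S7), $\pi\le e^{-\ell}$. We also need a bound that shrinks with $\bar\delta$.

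Split the $2m$ inputs into eight blocks of size at most $\lceil m/4\rceil$. Let $E_b$ be the event that $\{\kappa<K\}$ has positive conditional probability given all blocks other than $b$. On $E_b$ we have $\kappa<K+\lceil m/4\rceil\le m-1$, so $P(E_b)\le P(\delta_{12}\ge1)\le\bar\delta$. By (T2), $\pi\le\bar\delta^{8/7}$. Hence
$$\pi=\pi^{7/8}\pi^{1/8}\le\bar\delta\,e^{-\ell/8}=\bar\delta\Lambda^{-50}.$$
Averaging Proposition S4 over the subspaces gives
$$\alpha-\text{size}\ge\Lambda^{-30}(\bar\delta-mB^2\pi)-\Lambda^4B^2(\bar\delta\Lambda^{-200}+m\pi)\ge\tfrac12\Lambda^{-30}\bar\delta .\qquad∎$$

### S3.2 Small average correlation

Assume now that $\bar\kappa<2K$ and $m\ge C_0L^{10}$. Put
$$\beta=L^2K/m,\qquad\gamma=L^{5/2}\beta=20L^5/\sqrt m\le20/\sqrt{C_0}.$$
Thus $\gamma$ is as small as we wish. Note also that $L^2\bar\rho\le2\beta$.

Given $G$, the p-values are independent and identically distributed. Define
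$$\Delta(t)=t^{-1}P(q_1\le t\mid G)-1 .$$
This has mean zero.

**Lemma S6.** *There is a variable $\Xi$ with $E\Xi^2=\bar\rho$ such that, for every $t\in[1/\Lambda,1/2]$,*
$$\Delta(t)=\mu(t)\,\Xi+\Delta^*(t),\qquad E[\Xi\,\Delta^*(t)]=0 .$$
*Moreover:*

(a) *$E\Delta^*(t)^2\le C\gamma\bar\rho/\sqrt L+\Lambda^{-40}$;*

(b) *$E\big[|\Delta(t)|^3\,1\{|\Delta(t)|\le1/2\}\big]\le C\sqrt\gamma\,\bar\rho/\sqrt L+C\Lambda^{-40}$;*

(c) *$P(|\Delta(t)|>1/2)\le C\Lambda^{-40}$.*

*Proof.* Let $\phi=1\{q_1\le t\}$, viewed as a function of the $d\times m$ Gaussian matrix that represents $G$ on $V_1$. It is invariant under scaling, under $O(m)$ on the columns, and under $O(1)\times O(d-1)$ on the rows. Its Hermite components $\phi_r$ vanish for odd $r$. The degree $r$ component $\Delta_{(r)}$ of $\Delta(t)$ is the average of $\phi_r/t$ over $V_1$.

*Degree two.* By the invariances, $\phi_2$ is a combination of the centred versions of $|P_1Z|^2$ and $\|GP_1\|_F^2$. It is orthogonal to the latter, by scale invariance. So it is a multiple of
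$$Q_1=\frac{|P_1Z|^2-\|GP_1\|_F^2/d}{\sqrt{2m(d-1)/d}} .$$
Direct calculation gives $EQ_1^2=1$ and $E(Q_1\mid\theta_1)=W$. For fixed subspaces, $E(Q_1Q_2)=\kappa_{12}/m$. Hence $\Delta_{(2)}=\mu(t)\Xi$, where $\Xi=E(Q_1\mid G)$ and $E\Xi^2=\bar\rho$.

*Higher degrees.* Fix $V_1,V_2$, take canonical bases, and let $\rho=\operatorname{diag}(\rho_k)$. The two Gaussian matrices have cross-covariance $I_d\otimes\rho$. Let $\mathcal P=E\,O^{\otimes r}$, with $O$ Haar distributed on $O(m)$. This is the projection onto the invariant tensors, and it fixes $\phi_r$. So the covariance of the two copies of $\phi_r$ is at most $\|M_r\|\,\|\phi_r\|_2^2$, where
$$M_r=\mathcal P\rho^{\otimes r}\mathcal P\succeq0 .$$
Consequently
$$\|\Delta_{(r)}\|_2^2\le t^{-2}\|\phi_r\|_2^2\;E\|M_r\|.\tag{S8}$$

We use two bounds on $\|M_r\|$. First, $\operatorname{tr}(O\rho)$ is $\sqrt\kappa$-Lipschitz and has mean zero on each component of $O(m)$. By (T5),
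$$\|M_{2k}\|\le\operatorname{tr}M_{2k}=E_O\{\operatorname{tr}(O\rho)\}^{2k}\le(Ck\kappa/m)^k.\tag{S9}$$

Second, with $O_1,O_2$ independent,
$$\|M_r\|^3\le E\|\rho O_1\rho O_2\rho\|^r,\qquad E\|\rho O_1\rho O_2\rho\|_F^2=\kappa^3/m^2 .$$
If $\kappa\le3K$, the last quantity is at most $27\ell^{3/2}/\sqrt m$, which is small. By (T5), the operator norm then exceeds $1/2$ with probability at most $e^{-cm}$. So
$$\|M_r\|^3\le2^{-r}+e^{-cm}\qquad\text{when }\kappa\le3K.\tag{S10}$$

Split $\Delta(t)=\Delta^{\rm low}+\Delta^{\rm high}$ into the degrees $r\le200L$ and $r>200L$. We have $\|M_r\|\le1$, $\sum_r\|\phi_r\|_2^2=t$, and $P(\kappa>3K)\le e^{-\ell}$. Hence (S8) and (S10) give
$$E(\Delta^{\rm high})^2\le\Lambda^{-40}.$$

For $r=2k\le200L$, apply (T4) with $s=1+r/(200L)$. This gives $\|\phi_r\|_2^2\le t^2(CL/k)^{2k}$. For these $k$, (S7) gives $E\kappa^{2k}\le(CK)^{2k}$. Splitting at $\kappa=3K$, and using $Ke^{-\ell/2}\le1/p\le\bar\kappa$, we get
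$$E\kappa^k\le(3K)^{k-1}\bar\kappa+(CK)^ke^{-\ell/2}\le C^kK^{k-1}\bar\kappa .$$
Combining these with (S8) and (S9),
$$\|\Delta_{(2k)}\|_2^2\le C^kL^2\bar\rho\,\beta^{k-1}\qquad(2k\le200L).\tag{S11}$$

Summing (S11) over $k\ge2$ proves (a), since $L^2\beta=\gamma/\sqrt L$.

By (T4), (S11) and Lemma S1(b), $\|\Delta^{\rm low}\|_3\le C\sqrt{L\bar\rho}$. Moreover,
$$|\Delta|^3\,1\{|\Delta|\le1/2\}\le8|\Delta^{\rm low}|^3+2(\Delta^{\rm high})^2 .$$
Since $L^4\bar\rho\le2\gamma$, this proves (b).

Finally, (T4) and (S11) give
$$\|\Delta^{\rm low}\|_{40L}\le\sum_{k\ge1}(CL^2\beta)^{k/2}\le C\sqrt\gamma .$$
Markov's inequality gives $P(|\Delta^{\rm low}|>1/4)\le\Lambda^{-40}$. Together with the bound on $\Delta^{\rm high}$, this proves (c). ∎

**Proposition S7.** *If $\bar\kappa<2K$ and $m\ge C_0L^{10}$, then $\text{size}<\alpha$.*

*Proof.* We expand around independence. Zhang [18] likewise compares a pairwise correction with higher-order errors, for $z$-tests with sparse dependence.

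Put $\Delta_k=\Delta(t_k)$ and $\mu_k=\mu(t_k)$. Let $R^{(j)}$ be the value of $R$ when $j$ p-values are zero and the other $B-j$ are independent, with distribution function $t_k(1+\Delta_k)$ at each $t_k$. Let
$$\Psi_k(\Delta)=P(R^{(1)}\ge k).$$
This is a polynomial in $\Delta_1,\dots,\Delta_B$. Conditioning on $G$ in (S1) and summing by parts gives
$$\frac{\text{size}}\alpha-1=\sum_{k=2}^BE\big[(\Delta_k-\Delta_{k-1})\,\Psi_k(\Delta)\big].\tag{S12}$$

**Derivatives of $\Psi_k$.** Suppose that $\max_l|\Delta_l|\le1/2$. The expected number of the nonzero p-values below $t_r$ is then at most $3r/4$. Binomial tail bounds give
$$P(R^{(j)}\ge r)\le Ce^{-cr}\qquad(j\le3).$$

The derivative $\partial_l\Psi_k$ equals $(B-1)t_l$ times the probability that moving one p-value from just above $t_l$ to just below it creates the event $\{R^{(1)}\ge k\}$. This can happen only if the resulting count equals $l$ and $l\ge k$. Second derivatives are the corresponding second differences, in two distinct p-values; they vanish if $B=2$. Hence
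$$0\le\partial_l\Psi_k\le C\alpha\,l\,e^{-cl}\,1\{k\le l\},\qquad|\partial_l\partial_{l'}\Psi_k|\le C\alpha^2\,ll'\,e^{-c\max(l,l')}\,1\{k\le l\}.\tag{S13}$$
Both bounds are summable over all the indices.

Let $b_{kl}=\partial_l\Psi_k(0)$. Then $b_{22}=(B-1)t_2P(R^{(2)}=2)\ge c\alpha$. To see this, fix a constant $r_0\ge2$ with $P(R^{(2)}>r_0)\le1/2$ at $\Delta=0$. With probability at least $2^{-r_0}$, no nonzero p-value lies below $t_{\min(r_0,B)}$. Conditioning on this event makes the p-values stochastically larger. So $R^{(2)}=2$ has conditional probability at least $1/2$.

**The expansion.** Substitute
$$\Psi_k(\Delta)=\Psi_k(0)+\sum_lb_{kl}\Delta_l+\mathrm{Rem}_k$$
into (S12). The constant terms contribute zero.

By Lemma S6(a) and $\sum_{k,l}b_{kl}\le C\alpha$, the linear terms contribute at most
$$\bar\rho\sum_{k\ge2}\sum_lb_{kl}(\mu_k-\mu_{k-1})\mu_l+C\alpha\gamma\bar\rho/\sqrt L+C\Lambda^{-40}.$$
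By Lemma S1(b), every term of the double sum is nonpositive, and the term $k=l=2$ is at most $-c\alpha/\sqrt L$.

On the event $\max_l|\Delta_l|\le1/2$, we bound the remainders by (S13), Hölder's inequality and Lemma S6(b). They contribute at most
$$C\alpha^2\sqrt\gamma\,\bar\rho/\sqrt L+C\Lambda^{-40}.$$
The complementary event has probability at most $CB\Lambda^{-40}$, by Lemma S6(c). Since always $|\Delta_l|\le\Lambda$, the integrand there is at most $C\Lambda^3$.

Altogether,
$$\frac{\text{size}}\alpha-1\le-(c-C\sqrt\gamma)\,\frac{\alpha\bar\rho}{\sqrt L}+\Lambda^{-30}.$$
By (S7), $\alpha\bar\rho\ge\alpha/p\ge1/\Lambda$. The right side is therefore negative when $C_0$ is large. ∎

### S3.3 Proof of Theorems 2.1 and 4.2

Either condition (i) or condition (ii) implies $m\ge C_0L$; for (ii), use $p\ge m$.

Under (i), Proposition S5 applies if $\bar\kappa\ge2K$, and Proposition S7 applies otherwise.

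Under (ii), (S7) gives $\bar\kappa\ge m^2/p\ge\sqrt{C_0mL}\ge2K$, so Proposition S5 applies.

In every case the size is at most $\alpha$. For uniform subsets with $p>m$, distinct subsets give distinct subspaces because $\Sigma$ is positive definite. Hence $\bar\delta>0$, and the inequality is strict for $B\ge2$. ∎
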